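# Sharp storage capacity of a neuron with non-linear dendrites and sign-constrained synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many associations can a neuron with non-linear dendrites store? Lauditi et al. recently studied this question for a two-layer neuron with non-negative synapses. Their replica calculation treats all dendritic branches alike, and predicts a finite capacity and a majority of silent synapses. Here we determine the capacity of the same model rigorously, including its leading constant. With $K$ branches and a small margin $\kappa>0$, the neuron stores asymptotically $\frac{\rho}{2h}\ln\ln\min(K,1/\kappa)$ patterns per synapse, where $h$ is the entropy of a label. The factor $\rho$ equals $1$ for the ReLU and saturating ReLU non-linearities. For the experimentally motivated Polsky non-linearity it equals one minus the somatic threshold. At zero margin the capacity diverges with $K$, so the replica symmetric value is not an upper bound. We also find the leading-order cost of sparsity: requiring a fraction $p_0$ of silent synapses replaces $\rho$ by $\min(\rho,1-p_0)$.

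---

The number of random associations that a neuron can store is a basic measure of its computational power. For linear summation of inputs this number is well understood [1,2], also when all synapses are excitatory [3]. Pyramidal cells, however, apply a strong non-linearity within each dendritic branch [4], and are closer to a tree committee machine with $K$ hidden units.

For such machines with sign units, counting bounds the capacity per weight by $O(\ln K)$ [5], and a replica calculation predicted growth as $\sqrt{\ln K}$ [6]. For ReLU and other continuous units, finite capacities at $K=\infty$ were obtained with replicas [7,8], random duality theory [9] and full replica symmetry breaking [10]. These studies use weights of either sign and do not let the units acquire individual biases. A rigorous variational formula has recently been obtained for the single-layer spherical perceptron [11].

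Lauditi et al. [12] introduced a model with non-negative weights, binary inputs, fixed inhibitory thresholds and a measured dendritic non-linearity. Their main result is a replica symmetric (RS) formula for its capacity as $K\to\infty$, which they regard as an upper bound. The formula is finite at zero margin and favours the measured non-linearity over ReLU. Besides replica symmetry, its derivation assumes that all branches have the same order parameters.

Here we analyze this model with neither assumption. We prove upper and lower bounds that agree to leading order, jointly in the number of branches and the margin, at every coding level and every prescribed sparsity. The closest precedent that we know for the form of the answer is the capacity $\ln\ln K/(2\ln2)$ predicted non-rigorously for the tempotron by Rubin, Monasson and Sompolinsky [13], where $K$ measures the duration of the input. The idea that rare threshold crossings make the output sensitive to very small weight changes comes from their work.

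## I. Single neuron model

The neuron has $K$ branches with $n=N/K$ synapses each. On input $\xi\in\{0,1\}^N$ it fires when $\Delta>0$, where

$$
\Delta=\frac1{\sqrt K}\Big(\sum_{l=1}^K g(\lambda_l)-K\theta_s\Big),\qquad
\lambda_l=\frac1{\sqrt n}\sum_{i=1}^nW_{li}\xi_{li}-\sqrt n\,\theta_d .
\tag{1}
$$

### Constraints on weights, excitation and inhibition

The thresholds $\theta_d>0$ and $\theta_s\in(0,1)$ are fixed. As in [12], the weights obey $W_{li}\ge0$ and their norm is free. We also allow the requirement that at least $p_0N$ weights vanish, where $0\le p_0<1$. The problem of [12] is the case $p_0=0$.

### Dendritic non-linearity

We treat the three functions compared in [12]: ReLU, $\max(0,x)$; saturating ReLU, $\min(1,\max(0,x))$; and the Polsky function

$$
g(x)=\begin{cases}\max(0,x),&x<x_{\min},\\[2pt] \dfrac{2(1-x_{\min})}{1+e^{-\gamma(x-x_{\min})}}-1+2x_{\min},&x\ge x_{\min},\end{cases}
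\tag{2}
$$

with $0<x_{\min}<1$ and $\gamma>0$. All three are non-decreasing and Lipschitz.

### Learning task

There are $P=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$ with independent Bernoulli entries of mean $f_{\rm in}\in(0,1)$. Their labels $y^\mu=\pm1$ are independent, and equal $+1$ with probability $f_{\rm out}\in(0,1)$. A *solution* is an admissible $W$ with $y^\mu\Delta^\mu>\kappa$ for every $\mu$.

We let $n\to\infty$ at fixed $K,\kappa,\alpha$. Let $\alpha_c^-$ be the supremum of the $\alpha$ for which the probability that a solution exists tends to one. Let $\alpha_c^+$ be the infimum of those for which it tends to zero. Statements about $\alpha_c$ refer to both.

## II. Storage capacity

### Analytical methods

Adding $b/(f_{\rm in}\sqrt n)$ to each weight of a branch shifts its mean preactivation by $b$. Each branch can therefore choose its own operating point. A branch placed $M$ standard deviations below threshold is rarely active, and its output decorrelates when its weight vector turns by an angle of order $1/M$. It thus offers about $\ln M$ nats per synapse. Enough branches must be active to produce the margin, which limits $M^2$ to order $\ln\min(K,1/\kappa)$. Other branches can supply the constant input that cancels the somatic threshold.

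Appendix C turns this picture into a lower bound. Most labels are stored by a covering argument adapted from multiple-access resolvability [14]. The remaining errors are removed by Hebbian stages in the spirit of Kim and Roche [15], followed by a convex correction.

The upper bound, in Appendix B, covers all non-negative weights, including those with non-Gaussian preactivations. Its main step shows that a small rotation of the weights can be absorbed by relaxing the thresholds, with a failure probability small enough for chaining. The scale $\sqrt{\ln K}$ is familiar from the noise sensitivity of intersections of half-spaces [16].

### Critical capacity

Define

$$
L=\min(K,1/\kappa),\qquad \Lambda=\ln\ln L,\qquad
h=-f_{\rm out}\ln f_{\rm out}-(1-f_{\rm out})\ln(1-f_{\rm out}),
$$

$$
\rho=\begin{cases}1&\text{for ReLU and saturating ReLU},\\ 1-\theta_s&\text{for Polsky},\end{cases}
\qquad r=\min(\rho,1-p_0).
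$$

**Theorem.** *There are constants $C$ and $L_0$, depending only on $g,\theta_d,\theta_s,f_{\rm in},f_{\rm out},p_0$, such that for all $K$ and $\kappa>0$ with $L\ge L_0$,*

$$
\frac r2\Lambda-C\ln\Lambda\;\le\;h\,\alpha_c^-\;\le\;h\,\alpha_c^+\;\le\;\frac r2\Lambda+C\ln\Lambda .
\tag{3}
$$

*The lower bound also holds for $\kappa=0$, with $L=K$.*

In the main regime of [12], namely $\kappa=0$ and $K\to\infty$, the capacity is therefore infinite for every $\theta_d>0$. This includes small $\theta_d$, where the RS formula approaches the perceptron value. Neither $\theta_d$ nor $f_{\rm in}$ enters the leading term of (3).

The ranking of the non-linearities also changes. A single ReLU branch can cancel the whole somatic threshold. A saturating ReLU needs a fraction $\theta_s$ of its branches near saturation, but these still store information through rare drops below the upper kink. The Polsky function saturates smoothly, so its saturated branches contribute nothing at leading order.

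## III. Silent synapses and input connectivity sparsity

The RS calculation predicts that the non-linearities raise the fraction of silent synapses at capacity above one half [12]. By (3), a silent fraction up to $1-\rho$ costs nothing at leading order, and beyond it the capacity falls linearly.

**Corollary.** *Fix $0<\varepsilon<\rho/2$, impose no sparsity, and let $\alpha=(1-\varepsilon)\rho\Lambda/(2h)$. If $\kappa>0$ and $L$ is large, then with probability tending to one:*

1. *some solution has a silent fraction of at least $1-\rho$;*
2. *every solution has a silent fraction below $1-\rho+2\varepsilon$.*

*Proof.* Use the lower bound in (3) with $p_0=1-\rho$, and the upper bound with $p_0=1-\rho+2\varepsilon$. ∎

Thus the largest silent fraction compatible with asymptotically maximal storage is zero for the two ReLU functions, and $\theta_s$ for the Polsky function.

## IV. Robustness

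The margin measures how much noise the somatic input tolerates. For $p_0=0$, the theorem gives, uniformly in $K\ge1/\kappa$,

$$
\alpha_c=\frac{\rho}{2h}\ln\ln\frac1\kappa+O\Big(\ln\ln\ln\frac1\kappa\Big)\qquad(\kappa\to0).
\tag{4}
$$

The capacity therefore stays bounded as $K\to\infty$ exactly when the margin is positive. At large finite $K$, a margin $K^{-a}$ with $a>0$ leaves the leading term unchanged. A margin $\exp(-(\ln K)^a)$ with $0<a<1$ multiplies it by $a$.

## V. Conclusions and future directions

We have determined the leading term of the capacity of a sign-constrained dendritic neuron, with its dependence on the non-linearity, somatic inhibition, margin, output coding level and sparsity. It is attained by configurations in which different branches perform different tasks.

The result is asymptotic and the growth is very slow, so it gives no numerical estimate for $K\approx100$. The RS theory may still describe the solutions found by gradient descent at such sizes. Our construction uses a vanishing fraction of very large weights and is not an efficient algorithm. We have not proved the upper bound at finite $K$ and exactly $\kappa=0$, nor that $\alpha_c^-=\alpha_c^+$. The joint limit in which $\theta_d$ grows with $K$ also remains open.

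## Appendix A: Analytical methods

Constants $c,C>0$ depend only on the fixed parameters of the theorem, and $L$ is sufficiently large. Both $o(1)$ and "with high probability" (w.h.p.) refer to $n\to\infty$. We write

$$
f=f_{\rm in},\qquad \nu=\sqrt{f(1-f)},\qquad x=(\xi-f)/\nu .
$$

The variable $G$ is standard normal, with density $\varphi$. Solvability is monotone in $\alpha$, so each bound needs only one value of $\alpha$. In both cases $c\Lambda\le\alpha\le\Lambda/h$, and hence $n\le P\le K^2n$.

We use the Bernstein, Rosenthal, McDiarmid, symmetrization and contraction inequalities [17], and two further facts.

**Esseen's inequality [18].** If the $X_l$ are independent with medians $m_l$, then every interval $I$ of length $s$ satisfies

$$
\mathbb P\Big(\sum_lX_l\in I\Big)\le C\Big(\sum_l\mathbb E\min\{1,(X_l-m_l)^2/s^2\}\Big)^{-1/2}.
\tag{A1}
$$

The usual statement has an independent copy $X_l'$ in place of $m_l$. It implies (A1) because $\mathbb P(|X_l-X_l'|\ge t)\ge\frac12\mathbb P(|X_l-m_l|\ge t)$.

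**Norm of a random matrix [19, Theorem 4.4.5].** W.h.p.,

$$
\sum_\mu(v\cdot x_l^\mu)^2\le CP\|v\|_2^2\qquad\text{for all }l\text{ and }v\in\mathbb R^n.
\tag{A2}
$$

## Appendix B: Upper bound on the capacity

### 1. Gaussian branches

A *Gaussian branch* has output $u=g(H+\sigma z)$, where $\sigma\ge0$, $z$ is standard normal, and $H$ is independent of $z$ with finitely many values. Let $m$ be a median of $u$, and for $s>0$ put

$$
\chi=\min\{1,(u-m)^2/s^2\}.
$$

We call $M\ge1$ a *depth* of the branch if

$$
\mathbb E\big[\chi e^{|z|/M}\big]\le C_0\big(\mathbb E\chi+1/K+\kappa^2/s^2\big)\qquad\text{for all }s>0.
\tag{B1}
$$

**Lemma 1.** *For a suitable constant $C_0$:*

*(a) Every Gaussian branch has depth $(1+\sigma)\sqrt{\ln L}$.*

*(b) A Polsky branch with $\mathbb Eu\ge3/\Lambda$ has depth $(1+\sigma)\Lambda$.*

*Proof.* The region $|z|\le4M$ contributes at most $e^4\mathbb E\chi$, so we consider only $|z|>4M$.

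(a) Since $\mathbf 1_{|z|>4M}\le e^{z^2/4-4M^2}$,

$$
\mathbb E\big[(1+z^2)e^{|z|};\,|z|>4M\big]\le Ce^{-4M^2}\le CL^{-2}(1+\sigma)^{-2}.
$$

If $L=K$, conclude with $\chi\le1$. If $L=1/\kappa$, conclude with

$$
\chi\le2\mathbb E[\chi\mid H]+C\sigma^2(1+z^2)/s^2,
$$

which holds because $\sqrt\chi$ is $C\sigma/s$-Lipschitz in $z$.

(b) We claim that

$$
\mathbb E[\chi\mid z]\le\Lambda^3e^{C(1+\sigma)(1+|z|)}\,\mathbb E\chi .
\tag{B2}
$$

Since $0\le u\le1$, we have $\chi\le\bar\chi:=\min(1,s^{-2})$. If $m<1/\Lambda$, then $\mathbb P(u\ge2/\Lambda)\ge1/\Lambda$ gives $\mathbb E\chi\ge\Lambda^{-3}\bar\chi$, and (B2) follows.

If $m\ge1/\Lambda$, condition on $H$. For $H\le0$ the output vanishes with probability at least $1/2$, so $\mathbb E[\chi\mid H]\ge\bar\chi/(2\Lambda^2)$.

For $H>0$, write $u=u(z)$. By (2), $g'(t)\le Ce^{-\gamma t}$ almost everywhere, and $g'(t)\ge ce^{-\gamma t}$ for almost every $t>0$. Hence $u(2)-u(1)\ge c\sigma e^{-\gamma H-2\gamma\sigma}$. Throughout one of the intervals $z^*\in[0,1]$ or $z^*\in[2,3]$, the distance $|u(z^*)-m|$ is at least half this amount. Also,

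$$
|u(z)-u(z^*)|\le C\sigma(|z|+3)e^{-\gamma H+\gamma\sigma|z|}.
$$

Thus $\chi(z)\le e^{C(1+\sigma)(1+|z|)}\chi(z^*)$. Averaging over that interval and then over $H$ proves (B2).

For $|z|>4(1+\sigma)\Lambda$, the factor in (B2) times $e^{|z|}$ is at most $e^{z^2/4}$. This function has finite Gaussian mean, which proves (b). ∎

### 2. Relaxation of the thresholds

**Lemma 2.** *Take $K$ independent Gaussian branches with depths $M_l$, a sign $y$, and $T\ge C$. Let*

$$
S(z)=y\sum_lg(H_l+\sigma_lz_l)+\mathrm{const},\qquad \eta_l=T^{-5}/M_l .
$$

*There is a constant $B$ such that $\widetilde S(z)=S(z+y\eta)+B$ has the following properties.*

*(i) For every $t$,*

$$
\mathbb P\big(\widetilde S(z)>t+2\kappa\sqrt K/T\big)\le\mathbb P(S(z)>t)+C/T .
$$

*(ii) Let the pairs $(z_l,z_l')$ be jointly normal with standard marginals, independent of each other and of $H$, with $\mathbb E(z_l-z_l')^2\le(T^{-6}/M_l)^2$. Then*

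$$
\mathbb P\big(S(z')>\widetilde S(z)\big)\le e^{-cT}.
$$

*Proof.* Reflecting $z$ if $y=-1$ and dropping a constant, we may write $S=\sum_l\psi_l(z_l)$. Each $\psi_l$ depends on $H_l$, is non-decreasing in $z_l$, and has median zero.

Choose the smallest $s\ge\kappa\sqrt K/T^2$ with $\sum_l\mathbb E\chi_l\le T^4$. Either $2Ts=2\kappa\sqrt K/T$, or this sum equals $T^4$. In the latter case (A1) shows that $S$ falls in any interval of length $2Ts$ with probability at most $C/T$. In both cases,

$$
\mathbb P\big(S+2Ts>t+2\kappa\sqrt K/T\big)\le\mathbb P(S>t)+C/T .
\tag{B3}
$$

By (B1), the numbers $w_l=\mathbb E[\chi_le^{|z_l|/M_l}]$ satisfy $\sum_lw_l\le CT^4$.

Write $\psi_l=a_l+b_l$, where $a_l$ is $\psi_l$ clipped to $[-s,s]$. Both parts are non-decreasing, and $\chi_l=a_l^2/s^2\ge\mathbf 1_{b_l\ne0}$. Set

$$
d=\sum_l\mathbb E[a_l(z_l+\eta_l)-a_l(z_l)],\qquad B=Ts-d .
$$

Suppose that independent pairs $(z_l,z_l')$ with standard normal marginals satisfy

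$$
\mathbb E\big(a_l(z_l+\eta_l)-a_l(z_l')\big)^2\le CT^{-5}w_ls^2 .
\tag{B4}
$$

These differences are bounded by $2s$ and have total variance at most $Cs^2/T$. By Bernstein's inequality, except with probability $2e^{-cT}$,

$$
\Big|\sum_l\big(a_l(z_l+\eta_l)-a_l(z_l')\big)-d\Big|\le Ts .
\tag{B5}
$$

We also use the following consequence of $|e^v-1|\le|v|e^{|v|}$:

$$
|\varphi(t-\eta_l)-\varphi(t)|\le CT^{-5}e^{|t|/M_l}\varphi(t).
\tag{B6}
$$

(i) Couple $z_l+\eta_l$ maximally with a standard normal $z_l'$, independently of $H$ and across branches. On the event that they differ, their two densities sum to the left side of (B6). Therefore

$$
\mathbb E\big[\chi_l(z_l+\eta_l)+\chi_l(z_l');\ z_l+\eta_l\ne z_l'\big]\le CT^{-5}w_l .
$$

This gives (B4). It also shows that $b_l(z_l+\eta_l)=b_l(z_l')$ for all $l$, except with probability $C/T$. Hence $\widetilde S(z)\le S(z')+2Ts$ except with probability $C/T$, and (B3) applies.

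(ii) We omit the index $l$, and let $q$ be the correlation of $z$ and $z'$. For a half-line $I$ with endpoint $t$, differentiating the bivariate normal distribution function in $q$ gives

$$
\mathbb P\big(\mathbf 1_I(z)\ne\mathbf 1_I(z')\big)=\int_q^1\frac{e^{-t^2/(1+v)}}{\pi\sqrt{1-v^2}}\,dv\le\frac{CT^{-6}}M\varphi(t).
$$

Moreover, $\varphi(t)\le\mathbb E[|z|\mathbf 1_I]\le M\,\mathbb E[e^{|z|/M}\mathbf 1_I]$. Together with (B6), this yields

$$
\mathbb P\big(\mathbf 1_I(z+\eta)\ne\mathbf 1_I(z')\big)\le CT^{-5}\,\mathbb E[e^{|z|/M}\mathbf 1_I].
$$

Given $H$, each set $\{\pm a|a|>v\}$ is a half-line, empty, or all of $\mathbb R$. Integrate the last bound over $v>0$, and use $(a-a')^2\le2\big|a|a|-a'|a'|\big|$. This proves (B4).

If $b(z')>b(z+\eta)$, then $z'-z>\eta$, and either $b(z')>0$ or $b(z)<0$. Put $\phi=\eta/T$. Given $z$, the difference $z'-z$ is normal, with variance at most $\phi^2$ and mean at most $\phi^2|z|/2$ in absolute value. Thus

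$$
\mathbb P(|z'-z|>\eta\mid z)\le e^{-T}\,\mathbb E\big[e^{|z'-z|/\phi}\mid z\big]\le4e^{-T}e^{|z|/M}.
$$

By exchangeability, $\mathbb P(b(z')>b(z+\eta))\le8e^{-T}w$. Summing over branches and using (B5) proves (ii). ∎

### 3. Reduction of arbitrary weights

We separate large weights from small ones, as is usual for threshold functions [20]. Assume (A2), and let $W$ be a solution.

A preactivation above $\sqrt n\,\theta_d/2$ may be replaced by any other such value. This changes $\Delta$ by $o(1)$ if $g$ is bounded. For ReLU, $\Delta>\kappa$ both before and after.

Put $W'_{li}=\min(W_{li},n^{1/4})$. If $\|W_l'\|_1>2n\theta_d/f$, then

$$
\lambda_l\ge\sqrt n\,\theta_d+\nu n^{-1/2}W_l'\cdot x_l .
$$

By (A2), this exceeds $\sqrt n\,\theta_d/2$ on all but $o(P)$ patterns. We replace such a preactivation by the constant $H_l=n$, and set $\sigma_l=d_l=0$.

On any other branch, the *head* consists of the $O(n^{3/4})$ weights above $n^{1/4}$, and the *bulk* of the rest. Write

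$$
\lambda_l=H_l+\sigma_l\,v_l\cdot x_l,\qquad \sigma_lv_l=\nu n^{-1/2}W_l^{\rm bulk},\qquad\|v_l\|_2=1 .
$$

Here $H_l$ is the contribution of the head plus a constant of size $O(\sqrt n)$. Let $d_l$ be the number of non-zero bulk weights.

Cap the head weights at $n^2$, and round them and the constant to multiples of $1/n$. Round $\sigma_l\le n^{1/4}$ down to a multiple of $n^{-1/8}$. By (A2), all but $o(P)$ patterns still satisfy $y\Delta>3\kappa/4$.

The head positions, the rounded data and the $d_l$ form the *skeleton* of $W$. There are $e^{o(n)}$ skeletons, and each has $\sum_ld_l\le(1-p_0)N$. When $\sigma_l=0$, the vector $v_l$ plays no role. Otherwise it lies in the set $V_l$ of non-negative unit vectors that vanish on the head, have at most $d_l$ non-zero entries, and satisfy

$$
\|v\|_\infty\le n^{-1/8},\qquad(1+\sigma_l)\|v\|_1\le C\sqrt n .
$$

For $\varepsilon\le1$, the set $V_l$ contains a net of radius $\varepsilon/(1+\sigma_l)$ and size at most

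$$
2^n\binom{\lfloor Cn/\varepsilon\rfloor+d_l}{d_l}\le C^n\varepsilon^{-d_l}.
\tag{B7}
$$

To see this, take one point from each grid cube of side $\varepsilon/((1+\sigma_l)\sqrt n)$ that meets $V_l$. The index of such a cube is a non-negative integer vector with at most $d_l$ non-zero entries and sum at most $Cn/\varepsilon$.

### 4. Chaining

Let $h\alpha=r\Lambda/2+C_1\ln\Lambda$, with $C_1$ chosen at the end. For large $L$ we have $\alpha\le\Lambda/h$, so the constants below do not depend on $C_1$.

Fix a skeleton. Replacing each $v_l\cdot x_l$ by a standard normal defines Gaussian branches $u_l$. Call a branch *high* if $g$ is the Polsky function and $\mathbb Eu_l\ge4/\Lambda$. Put $M_l=(1+\sigma_l)\Lambda$ for high branches, and $M_l=(1+\sigma_l)\sqrt{\ln L}$ for the others.

Let $T_j=2^j\Lambda^2$. For $0\le j\le J$, take nets of radius $T_j^{-6}/(2M_l)$ as in (B7). Let $v_l^j$ be the net point nearest to $v_l$, so that $\|v_l^j-v_l^{j+1}\|_2\le T_j^{-6}/M_l$. Define

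$$
S_J^y(z)=y\Big(\sum_lg(H_l+\sigma_lz_l)-K\theta_s\Big).
$$

For $j=J-1,\dots,0$, obtain $S_j^y$ from $S_{j+1}^y$ by Lemma 2 with $T=T_j$. These steps change the additive constant, and shift each $H_l$ by at most $2\Lambda^{-10}$ in total. High branches therefore keep a mean of at least $3/\Lambda$, and Lemma 1 applies at every step.

A pattern is *accepted at level $j$* if

$$
S_j^{y^\mu}\big((v_l^j\cdot x_l^\mu)_l\big)>\kappa\sqrt K/2 .
$$

Since $\sigma_l\|v_l-v_l^J\|_2\le T_J^{-6}$, (A2) lets us choose $J$, independently of $n$ and of the skeleton, so that all but $P/\Lambda$ patterns are accepted at level $J$.

For fixed net points, the joint probabilities of acceptance at two consecutive levels differ from their Gaussian values by $o(1)$, uniformly. Indeed, given the label and the head inputs, each acceptance region is a monotone subset of $\mathbb R^K$. Cut each axis into $Q$ intervals of equal Gaussian mass. Each diagonal chain of cells contains at most one cell that meets both the region and its complement, so these cells have total mass at most $K/Q$. The joint law of the cell indices converges uniformly by the central limit theorem, because $\|v_l^j\|_\infty\le n^{-1/8}$. Now let $Q\to\infty$.

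By Lemma 2(ii), a pattern is therefore accepted at level $j+1$ but not at level $j$ with probability at most $2e^{-cT_j}$. The probability that this happens for more than $P/\sqrt{T_j}$ patterns is at most

$$
2^P(2e^{-cT_j})^{P/\sqrt{T_j}}\le\exp(-cN\Lambda^22^{j/2}).
$$

By (B7), there are at most $e^{CN(\Lambda+j)}$ choices of the skeleton and the two tuples of net points. A union bound excludes this event at every level. Hence, w.h.p., every solution yields a skeleton and a tuple $v^0$ that accept all but $CP/\Lambda$ patterns at level $0$.

### 5. First moment

Iterating Lemma 2(i), and using $\sum_j2/T_j\le1/2$, a pattern with label $y$ is accepted at level $0$ with probability at most

$$
\pi_y=\mathbb P(S_J^y(z)>0)+C\Lambda^{-2},\qquad\text{where}\quad \pi_++\pi_-\le1+C\Lambda^{-2}.
$$

Condition on labels with a fraction $f_{\rm out}+o(1)$ of positives. There are at most $e^{CN\ln\Lambda}$ sets of exceptional patterns, and omitting one pattern costs a factor of at most $\Lambda^2$. A fixed skeleton and tuple $v^0$ therefore succeed with probability at most

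$$
e^{CN\ln\Lambda}\big(\pi_+^{f_{\rm out}}\pi_-^{1-f_{\rm out}}\big)^P\le e^{-Ph+CN\ln\Lambda}.
\tag{B8}
$$

The last step uses $\pi_+^{f_{\rm out}}\pi_-^{1-f_{\rm out}}\le(\pi_++\pi_-)e^{-h}$. By (B7), the number of tuples $v^0$ is at most

$$
\exp\Big(\frac\Lambda2\sum_{l\text{ not high}}d_l+CN\ln\Lambda\Big).
\tag{B9}
$$

Consider first a Polsky skeleton with fewer than $(\theta_s-5/\Lambda)K$ high branches. Then $\sum_l\mathbb Eu_l\le K\theta_s-K/\Lambda$, and Chebyshev's inequality gives $\pi_+\le C\Lambda^{-2}$. The left side of (B8) is at most $e^{-cN\Lambda\ln\Lambda}$, which outweighs (B9).

In every other case, the sum in (B9) is at most $(r+5/\Lambda)N$. The product of (B8) and (B9) is then at most $e^{(C-C_1)N\ln\Lambda}$. Take $C_1>C$ and sum over the $e^{o(n)}$ skeletons. W.h.p. no solution exists, which proves the upper bound. ∎

## Appendix C: Lower bound on the capacity

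We construct a solution with margin $L^{-1/4}\ge\kappa$, using only $K\ge L$. Put

$$
M=\tfrac12\sqrt{\ln L},\qquad \tau=\Lambda^{-5},\qquad\delta=\Lambda^{-60},\qquad
K_s=\Big\lfloor\Big(r-\frac5{(1-\theta_s)\Lambda}\Big)K\Big\rfloor .
$$

### 1. Storage branches

Let $\overline W=\theta_d/f$ and $\varepsilon=\Lambda/M$. Among the permutations of the vector $\big(\overline W(\frac12+\frac i{n+1})\big)_{i\le n}$, choose a maximal set $\mathcal C$ with pairwise distances at least $\varepsilon\sqrt n$.

By the Glivenko–Cantelli theorem, a uniform point of $[\overline W/2,3\overline W/2]^n$ is w.h.p. within $\varepsilon\sqrt n$ of a permutation, and so within $2\varepsilon\sqrt n$ of $\mathcal C$. A ball of that radius has volume at most $(C\varepsilon)^n$. Hence

$$
|\mathcal C|\ge e^{nR},\qquad R=\Lambda/2-\ln\Lambda-C .
$$

We choose $\alpha$ by

$$
h\alpha=(1-1/\Lambda)\,RK_s/K\ \ge\ r\Lambda/2-C\ln\Lambda .
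\tag{C1}
$$

Each of $K_s$ *storage branches* uses a word of $\mathcal C$, with $b/(f\sqrt n)$ added to every weight. Its preactivation converges, with all moments, to $b+\sigma G$, where $\sigma^2=\frac{13}{12}\nu^2\overline W^2$. Two distinct words give asymptotically jointly normal preactivations, with correlation $0\le q\le1-c\varepsilon^2$. These approximations are uniform over words.

For saturating ReLU we take $b=1+\sigma M$ on $K_+=\lfloor\theta_sK_s\rfloor$ storage branches. For the other functions $K_+=0$. On all remaining storage branches $b=-\sigma M$. The limiting outputs of the two types have the laws of $1-U$ and $U$ respectively, where $U=g(\sigma(G-M))$.

Let $p=\mathbb P(G>M)\asymp L^{-1/8}/M$. We have $\mathbb P(G>M+a)\le pe^{-Ma}$ for $a\geq0$, and $\mathbb P(G>M+1/M)\ge cp$. Thus $\mathbb EU^k\asymp pM^{-k}$ for each fixed $k\ge1$. For distinct words, Hölder's inequality gives

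$$
\mathbb EUU'\le(\mathbb EU^4)^{1/2}\,\mathbb P\Big(G>M\sqrt{2/(1+q)}\Big)^{1/2}\le CpM^{-2}e^{-c\Lambda^2}.
\tag{C2}
$$

Their outputs therefore have correlation $O(e^{-c\Lambda^2})$.

Let $m_s$ and $D^2=K_s\operatorname{Var}U$ be the limiting mean and variance of the total storage output. Then

$$
KL^{-1/7}\le m_s=K_++O(KL^{-1/8}),\qquad L^{-1/10}\le D/\sqrt K\le L^{-1/16}.
\tag{C3}
$$

Write this total output as $m_s+DS^\mu$, and define $t$ by $\mathbb P(G>t)=f_{\rm out}$.

**Lemma 3.** *W.h.p. the words can be chosen so that, for every storage branch $l$,*

$$
\frac1P\sum_\mu\big(2\tau-y^\mu(S^\mu-t)\big)_+^2\le\Lambda^{-14},\qquad
\frac1P\sum_\mu|S^\mu|^{200}\le C,\qquad
\frac1P\sum_\mu(\lambda_l^\mu)^4\le CM^4 .
$$

*Proof.* Fix a tuple of words, and let $Y^\mu=\operatorname{sign}(S^\mu-t)$, with $\operatorname{sign}0=-1$. For a set $A$ of storage branches, let $Z_A$ be the fraction of all tuples that agree with ours exactly on $A$ and produce the same vector $Y$. Put $\vartheta=|A|/K_s$. If $\vartheta\ge1-1/\Lambda$, then $Z_A\le|\mathcal C|^{-|A|}\le e^{-Ph}$ by (C1).

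Otherwise, let $S_A$ be the contribution of the branches in $A$ to $S$, each centered by its limiting mean. Define

$$
\pi(y\mid s)=\mathbb P\big(\operatorname{sign}(s+\sqrt{1-\vartheta}\,G-t)=y\big),\qquad w=\pi(Y\mid S_A)+\delta .
$$

For any second tuple that agrees with ours exactly on $A$, we claim that a single pattern satisfies

$$
\mathbb E\big[\mathbf 1_{Y'=Y}/w\big]\le1+\delta,\qquad\mathbb E\ln w\le-(1-\vartheta)h+3\delta .
\tag{C4}
$$

First replace $(S_A,S_{A^c},S'_{A^c})$ by independent centered normals of variances $\vartheta,1-\vartheta,1-\vartheta$. The first expectation becomes $\mathbb E\sum_y\pi^2/(\pi+\delta)\le1$. The second is at most $2\delta-\mathsf H(Y\mid S_A)$, where $\mathsf H$ is Shannon entropy.

To bound this entropy, write $S=K_s^{-1/2}\sum_lG_l$ with independent standard normals. By independence and symmetry, the mutual informations

$$
\mathsf I(Y;G_j\mid G_1,\dots,G_{j-1})=\mathsf I(Y,G_1,\dots,G_{j-1};G_j)
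$$

are non-decreasing in $j$, and they sum to $h$. Hence $\mathsf H(Y\mid S_A)\ge(1-\vartheta)h$, which is a form of Han's inequality.

As $n\to\infty$, the actual triple is a sum of independent centered vectors whose third absolute moments total at most $C(Kp)^{-1/2}$. By (C2), its covariance is within $Ce^{-c\Lambda^2}$ of the one used above. Lindeberg replacement, applied to smoothed Lipschitz test functions, bounds the Wasserstein distance between the two triples by $e^{-c\Lambda^2}$. Under the resulting coupling, $Y$ and $Y'$ are preserved except with probability $e^{-c\Lambda^2}$. Since $\pi(y\mid\cdot)$ is $\sqrt\Lambda$-Lipschitz and $w\ge\delta$, both expectations change by less than $\delta$. This proves (C4).

By (C1), (C4) and independence of the patterns,

$$
\mathbb E\Big[Z_A\Big/\prod_\mu w^\mu\Big]\le e^{-\vartheta Ph+\delta P}.
$$

Markov's inequality and the law of large numbers for $\ln w^\mu$ give $Z_A\le e^{-P(h-6\delta)}$ w.h.p.

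Call a tuple *good* if:

- $\sum_AZ_A\le e^{-P(h-7\delta)}$;
- the fraction of positive $Y^\mu$ is within $\delta$ of $f_{\rm out}$;
- at most $C\tau P$ patterns have $|S^\mu-t|\le2\tau$;
- the two moment bounds of the lemma hold.

Each tuple is good w.h.p., uniformly. The last three conditions follow from the normal approximation above, Rosenthal's inequality (using $Kp\ge1$), and Chebyshev's inequality. So w.h.p. at least half of the tuples are good.

The good tuples then produce at least $\frac12e^{P(h-7\delta)}$ distinct vectors $Y$. Each has probability at least $e^{-P(h+C\delta)}$ under the law of the labels, so together they have probability at least $e^{-C\delta P}$. By McDiarmid's inequality, the labels are w.h.p. within Hamming distance $C\sqrt\delta\,P$ of one of them. For the corresponding tuple, Cauchy–Schwarz bounds the first average in the lemma by $C\tau^3+C\delta^{1/4}\le\Lambda^{-14}$. ∎

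### 2. Correcting branches

Take a branch not used so far. Let $a\in[-1,1]^P$ be independent of its inputs, with $\|a\|_2^2\le n$, and let the gain $\epsilon$ be small. Set

$$
I_i=\frac1{\sqrt n}\sum_\mu a^\mu x_i^\mu,\qquad
W_i=\frac\epsilon\nu(2+\sin I_i)\quad(i\ge2),\qquad
W_1=n\theta_d-f\sum_{i\ge2}W_i .
$$

These weights are positive, and the first synapse acts as a gate. If $\xi_1^\mu=0$, then $\lambda^\mu<0$. Otherwise $\lambda^\mu=\epsilon z^\mu$, where

$$
z^\mu=n^{-1/2}\sum_{i\ge2}(2+\sin I_i)\,x_i^\mu .
$$

Given $a$, the summands are bounded and independent across $i$. Put

$$
\beta=\mathbb E\cos I_2\in[\tfrac12,1],\qquad \varsigma^2=\mathbb E(2+\sin I_2)^2\in[1,9].
$$

Expanding in the terms of $I_i$ with indices $\mu$ and $\mu'$ gives

$$
\mathbb Ez^\mu=\beta a^\mu+o(1),\qquad\operatorname{Cov}(z^\mu,z^{\mu'})=\varsigma^2\mathbf 1_{\mu=\mu'}+o(1).
$$

Any two of the $z^\mu$ are thus asymptotically independent normals, uniformly, and all their moments are bounded. By Chebyshev's inequality, the empirical averages below are w.h.p. within $o(1)$ of their Gaussian values. In particular, $\sum_\mu(z^\mu)^4\le CP$.

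The Gaussian mean output is $\Gamma(a^\mu)$, where

$$
\Gamma(a)=f\,\mathbb Eg\big(\epsilon(\beta a+\varsigma G)\big).
$$

Since $g'=1$ just to the right of zero, $\Gamma'\ge c_1\epsilon$ on $[-1,1]$ for a constant $c_1>0$.

We use such branches in stages $j=0,\dots,J$, where now $J=\lceil\log_2\ln K\rceil$. Stage $j$ uses $K_j$ new branches with a common vector $a$, gain $\epsilon_j$ and mean output $\Gamma_j$. The parameters are

$$
K_j=\Big\lceil\frac{K}{2^j\Lambda}\Big\rceil,\quad \tau_j=\frac\tau{2^j},\quad E_j=\frac{\Lambda^{-14}}{16^j},\quad B_j=\sqrt{\alpha KE_j},\quad\epsilon_j=\frac{DB_j}{c_1K_j}.
$$

They satisfy $\sum_jK_j\le3K/\Lambda-1$, $B_j\ge K^{1/4}$ and $\epsilon_j\le L^{-1/16}$.

Start from the stabilities $s_0^\mu=y^\mu(S^\mu-t)$. If stage $j$ has total output $O_j^\mu$, set

$$
s_{j+1}^\mu=s_j^\mu+y^\mu\big(O_j^\mu-K_j\Gamma_j(0)\big)/D .
$$

The *deficit* of a pattern is $d_j^\mu=(\tau+\tau_j-s_j^\mu)_+$. A pattern is permanently set aside once its deficit exceeds $K^{1/4}$. We show by induction that w.h.p.

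$$
\sum_{\mu\text{ not set aside}}(d_j^\mu)^2\le PE_j .
\tag{C5}
$$

Lemma 3 gives the case $j=0$. At stage $j$, take $a^\mu=0$ for patterns set aside, and $a^\mu=y^\mu d_j^\mu/B_j$ for the others. Then $|a^\mu|\le1$ and $\|a\|_2^2\le n$.

Write $O_j^\mu=K_j\Gamma_j(a^\mu)+D\zeta^\mu$. In the Gaussian limit, $\zeta^\mu$ is centered and sub-Gaussian, with variance proxy

$$
CK_j\epsilon_j^2/D^2\le C\tau_j^2\,2^{-j}\Lambda^{-2}.
$$

For patterns not set aside, the choice of $\epsilon_j$ gives $s_{j+1}^\mu\ge s_j^\mu+d_j^\mu-|\zeta^\mu|$. Consequently,

$$
d_{j+1}^\mu\le(|\zeta^\mu|-\tau_{j+1})_+ .
$$

The right side has mean square at most $\tau_j^2e^{-c\Lambda^22^j}\le E_{j+1}/2$, which completes the induction.

At most $CK^{-50}P$ patterns are set aside at each stage. This follows from the moment bound in Lemma 3 at stage $0$, and from the sub-Gaussian tail afterwards. At the last stage, $\mathbb P(|\zeta^\mu|>\tau_{J+1})\le2e^{-c\Lambda^2\ln K}\le K^{-50}$. Hence $s_{J+1}^\mu\ge\tau$ for all but $K^{-40}P$ patterns.

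### 3. Cancellation of the somatic threshold

The storage and correcting branches have total output $m+Dy^\mu s_{J+1}^\mu$, where

$$
m=m_s+Dt+\sum_jK_j\Gamma_j(0).
$$

By (C3), $\sqrt K\le m=K_++O(KL^{-1/16})$. The other branches must supply $b_*=K\theta_s-m>0$.

For ReLU, use one *offset branch* with all weights equal to $\overline W+b_*/(f\sqrt n)$. W.h.p. it satisfies $\sum_\mu(\lambda^\mu-b_*)^4\le CP$, and $|\lambda^\mu-b_*|\le K^{1/8}$ for all but $K^{-40}P$ patterns.

For bounded $g$, use $\lfloor b_*\rfloor$ branches, each with $\lceil\sqrt n\rceil$ weights equal to $n^2$ and the rest zero. W.h.p. each has output $1-o(1)$ on every pattern. For Polsky, $b_*\le K\theta_s$. For saturating ReLU, $b_*=\theta_s(K-K_s)+O(KL^{-1/16})$. In both cases the choice of $K_s$ gives $b_*\le K-K_s-3K/\Lambda$, so enough branches are available.

All remaining branches have zero weights and zero output. The number of non-zero weights is at most $(K_s+3K/\Lambda)n+o(n)\le(1-p_0)N$. Outside a set $\mathcal B$ of at most $2K^{-40}P$ patterns,

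$$
\sqrt K\,y^\mu\Delta^\mu\ge D\tau-2K^{1/8}\ge2\sqrt KL^{-1/4}.
\tag{C6}
$$

### 4. Removal of the remaining errors

**Lemma 4.** *W.h.p. the following holds on every branch. For each $\omega\in\mathbb R^P$ with $\|\omega\|_2\le K^{-4}\sqrt n$, there is $u\in[-1,1]^n$ with $u_1=0$, $\sum_iu_i=0$, and*

$$
|n^{-1/2}u\cdot\xi^\mu-\omega^\mu|\le1/K\qquad\text{for all }\mu .
$$

*Proof.* For $1\le i\le(n-1)/2$, let $e_i=(\xi_{2i}^\mu-\xi_{2i+1}^\mu)_\mu$. We seek $u$ supported on these pairs, with $u_{2i+1}=-u_{2i}$. If none exists, convex separation gives a unit vector $v\in\mathbb R^P$ with

$$
\|v\|_1/K+n^{-1/2}\sum_i|v\cdot e_i|<v\cdot\omega\le K^{-4}\sqrt n .
$$

Then $\|v\|_1\le K^{-3}\sqrt n$, and $F(v):=\sum_i\min(1,|v\cdot e_i|)\le K^{-4}n$.

On the other hand, $v\cdot e_i$ has variance $2\nu^2$ and bounded fourth moment, so $\mathbb EF(v)\ge cn$. Let $\zeta=n^{-1/2}\sum_ie_i$. Unit vectors with $\|v\|_1\le K^{-3}\sqrt n$ satisfy

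$$
|v\cdot\zeta|\le\frac{\sqrt n}K+\Big(\sum_\mu(\zeta^\mu)^2\mathbf 1_{|\zeta^\mu|>K^2}\Big)^{1/2}.
$$

The right side has mean at most $C\sqrt n/K$, because $\mathbb E(\zeta^\mu)^4\le C$ and $P\le K^2n$. The $e_i$ are independent and symmetric, so symmetrization and contraction give

$$
\mathbb E\sup_v|F(v)-\mathbb EF(v)|\le Cn/K
$$

over these vectors. By McDiarmid's inequality, w.h.p. $F(v)\ge cn/2$ for all of them. This is a contradiction. ∎

We apply Lemma 4 to the storage, correcting and offset branches. Outside $\mathcal B$ we request no change. For $\mu\in\mathcal B$ we request the new values

$$
\lambda_l^\mu=y^\mu\ \text{(storage)},\qquad z_l^\mu=0\ \text{(correcting)},\qquad\lambda^\mu=b_*\ \text{(offset)}.
$$

By the fourth-moment bounds and Cauchy–Schwarz, each vector of requested changes has squared norm at most $CK^{-20}M^2P$. This is below $K^{-8}n$, even after multiplication by a fixed constant.

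We realize the changes by adding $\overline Wu/4$ to the weights of a storage or offset branch, and $\epsilon_ju/\nu$ to those of a correcting branch. The weights stay non-negative, and zero weights are untouched. Since $u_1=0$ and $\sum_iu_i=0$, the gates act as before. Each branch output is within $C/K$ of its requested value, so the total error at the soma is at most $C$.

Patterns outside $\mathcal B$ retain $y^\mu\Delta^\mu>L^{-1/4}$ by (C6), because $\sqrt KL^{-1/4}\ge K^{1/4}$. For $\mu\in\mathcal B$,

$$
\sqrt K\,\Delta^\mu=
\begin{cases}
K_++(K_s-K_+)\,g(1)-m+O(1)\ \ge\ cK,& y^\mu=+1,\\[2pt]
-m+O(1)\ \le\ -\sqrt K/2,& y^\mu=-1 .
\end{cases}
$$

Every pattern is now stored with margin greater than $L^{-1/4}\ge\kappa$, at the density (C1). This proves the lower bound and the theorem. ∎
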